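\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Incomplete Lineage Sorting: The Trade-off Between Loci, Alleles and Sequence Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many loci are needed to reconstruct a species tree from sequences when several alleles are sampled from each population. On a tree of height $h\le 1$ in coalescent units, sampling $M$ alleles divides this number by about $\min\{M,1/h\}^2$ at every locus length, and by a further logarithmic factor for short loci. The upper bound is attained by a polynomial-time method. The lower bound holds for all methods when the shortest branch is small. The two agree up to a constant, except in one range of parameters where the gap is logarithmic.
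\end{abstract}

\section{Introduction}

The genealogy of a gene need not have the topology of the species tree that contains it, because lineages may fail to coalesce in the first population they share~\cite{Mad97}. This effect, \emph{incomplete lineage sorting}, is strongest for recently diverged populations, and it can make the most probable gene tree a wrong one~\cite{DR06}. Information must therefore be combined across loci.

Mossel and Roch~\cite{MR10} introduced GLASS, which clusters populations by their smallest coalescence time over all loci and alleles. (See also~\cite{LYP10,Roc13}.) Given exact times at $k$ loci, they showed that it errs with probability at most $(n-1)e^{-k\mu}$, where $n$ is the number of populations and $\mu$ is the shortest branch length. Later work replaced exact times by sequences, with one allele per population. Dasarathy, Nowak and Roch~\cite{DNR15} showed that order $\mu^{-1}$ loci are then necessary and that order $\mu^{-2}$ suffice at any sequence length. Mossel and Roch~\cite{MR17} found the intermediate rate $\mu^{-2}L^{-1/2}$ for loci of $L$ sites, with a lower bound for distance-based methods. The upper bound was extended beyond the molecular clock, up to logarithms, in~\cite{DMNR17}.

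None of these rates improves with the number of alleles. It has long been known from calculations~\cite{Tak89,Ros02} and simulations~\cite{MK06} that extra alleles help on shallow trees, and Jewett and Rosenberg~\cite{JR12} computed their effect on the bias of GLASS. The comparison between alleles and loci is raised in~\cite{MR10}, where the benefit of alleles is shown to saturate but its size is left open.

Here we quantify it at every sequence length. Let $h\le1$ bound the height of the tree, let $M$ be the number of alleles per population, and let $\theta$ be the mutation rate of a whole locus. Put $\ell=M/(1+Mh)$, which is of order $\min\{M,1/h\}$. In our main result, Theorem~\ref{thm:main}, the number of loci needed for error probability $\eps$ is of order $I^{-1}\ln(n/\eps)$, where
\[
I\asymp\mu^2\ell^2\times
\begin{cases}
\theta\ln\left(2+\frac{\ell}{1+\theta}\right), & \theta\le 1/h,\\[2pt]
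\sqrt{\theta/h}, & 1/h\le\theta\le h/\mu^2,\\[2pt]
1/\mu, & \theta\ge h/\mu^2 .
\end{cases}
\]
The lower bound assumes that $\mu$ is small. It applies to every method that sees the full alignments. It is sharp up to a constant unless $n>3$, $\theta<1/h$ and $M<1/h$ all hold, in which case we lose a factor $\ln(2+1/(Mh))$. For $M=h=1$ the formula gives the earlier rates. On shallow trees it is better than each of them by at least the unbounded factor $\ell^2$. In the original setting of~\cite{MR10}, with arbitrary population sizes, we also improve the error bound of GLASS to $(n-2)e^{-k\mu\max\{1,\ell^2\}}$.

Our estimators build on earlier ideas. For long loci we use a low quantile of the sequence distances, as in~\cite{MR17}, but we pool dependent pairs of alleles. For short loci we use the $D_A$ distance of Nei, Tajima and Tateno~\cite{NTT83}, which did well in the simulations of~\cite{TN96}. The logarithm above comes from the number of haplotypes at a locus, whose role was observed in simulations by Kalinowski~\cite{Kal02}. The main new tools are a variance inequality for sums over the clusters of a coalescent, and a transformation of genealogies that moves coalescence times without changing the sequences.

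\paragraph{Organization.} Section~\ref{sec:setup} describes the model, and Section~\ref{sec:method} states the method and the main theorem. Section~\ref{sec:suff} gives a combinatorial condition for success, which Section~\ref{sec:exact} applies to GLASS. Section~\ref{sec:tools} contains the coalescent estimates needed for the upper bound in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:general} treats finite-sites models and unequal population sizes.

\section{Basic Setup}\label{sec:setup}

We write $\lesssim$ for an inequality up to an absolute constant. The letter $c$ denotes a small positive constant that may change from line to line.

\paragraph{Species tree.} The species tree $S$ is rooted and binary, with $n\ge3$ leaves. Each branch is a population, and an infinite branch lies above the root. Time runs backwards from $0$ at the leaves. In coalescent units, each of the $n-2$ internal branches has length at least $\mu$, and each path from a leaf to the root has length at most $h$. Unless stated otherwise, all populations have the same size and $h\le1$.

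\paragraph{Gene trees.} At each of $k$ independent loci we sample $M$ alleles from every leaf population. Any two lineages in the same population coalesce at rate $1$. The coalescence time of alleles $x,y$ is $T_{xy}$.

\paragraph{Sequences.} Mutations fall on each lineage at rate $\theta>0$, each at a new site. The data at a locus give, for every nonempty proper subset of the alleles, the number of mutations carried by exactly that subset. Let $H_{xy}$ be the number of differences between $x$ and $y$. Alleles with $H_{xy}=0$ have the same \emph{haplotype}. By $\theta=\infty$ we mean that the gene tree and its times are observed exactly.

\paragraph{Inference problem.} Let $k^*$ be the least $k$ for which some method returns the rooted topology of every such $S$ with probability at least $1-\eps$. The method may know $\mu$, $h$ and $\theta$. Define
\[
\ell=\frac{M}{1+Mh},\qquad \Psi(z)=\theta\ln\Big(2+\frac{z}{1+\theta}\Big),
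\]
\[
J=\min\Big\{\Psi(\ell),\ \sqrt{\theta/h},\ 1/\mu\Big\},\qquad I=\mu^2\ell^2J,
\]
with $J=1/\mu$ if $\theta=\infty$. The function $\Psi$ is concave, and
\begin{equation}\label{eq:psi}
\Psi(z')\lesssim\Psi(z)\ln(2+z'/z).
\end{equation}

\paragraph{Standard facts.} We use the following properties of the model.
\begin{itemize}
\item[(F1)] The genealogy of a subset of the lineages follows the same model~\cite{Kin82}. Let $\eta_P(u)$ be the number of lineages in population $P$ at time $u$, and call $\eta$ the \emph{census}. A gene tree is \emph{compatible} with $S$ if each node is at least as old as the common ancestor in $S$ of the alleles below it. On compatible trees, the labelled topology and node times have density $\exp(-\int\sum_P\binom{\eta_P(u)}{2}du)$~\cite{RY03}. If the pair coalescence rates vary but are at most $1$, the density is at most $1$.

\item[(F2)] The \emph{type} of a lineage at time $s$ is the set of mutations, with their times, on its ancestral line continued indefinitely into the past. By de Finetti's theorem, each population at time $s$ has a random type distribution. Given these distributions and the history before $s$, the lineages draw their types independently. The atoms $(p_i)$ of one distribution are Poisson--Dirichlet with parameter $\vartheta=2\theta$. Their one-point and two-point densities are~\cite{Wat76}
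\[
\vartheta x^{-1}(1-x)^{\vartheta-1}\quad\text{and}\quad\vartheta^2(xy)^{-1}(1-x-y)^{\vartheta-1}.
\]
The mean number of types among $j$ lineages of one population is $1+\sum_{i=1}^{j-1}\vartheta/(\vartheta+i)=1+O(\Psi(j))$~\cite{Ewe72}.

\item[(F3)] The number $X_t$ of ancestors after time $t$ of any sample from one population, even an infinite one, satisfies $\prob[X_t>j]\le e^{2-jt/2}$ for integers $j\ge1$. This is the exponential Markov inequality, with parameter $j/2$, for a sum of independent exponentials of rates $\binom i2$, $i>j$.
\end{itemize}

\section{Species Tree Estimation}\label{sec:method}

\paragraph{Inference method.} Like GLASS, the method applies single linkage to a dissimilarity between populations. Put
\[
m=\min\{M,\lfloor1/h\rfloor\},\qquad \sigma=\frac{\mu}{C_0}+\frac1\theta+\sqrt{\frac h\theta},\qquad \rho=C_1\sigma,
\]
where the constants $C_0,C_1$ are fixed in Proposition~\ref{prop:long}. Then $\ell/2\le m\le2\ell$ and $mh\le1$. Let $\phi_q(j)=\min\{1,(q-j)_+\}$, a continuous version of the indicator of $j<q$.

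\begin{itemize}
\item {[Grouping]} Keep $m$ alleles per population. Divide the loci into groups of size $k_0$. The number of groups is the least odd integer above $8\ln(2n^2/\eps)$.
\item {[Long loci]} If $\theta\ge C_0m$, the score of populations $a,b$ in a group is the least $q$ at which the average of $\phi_q(H_{xy})$ reaches $\rho$. The average is over the loci of the group and all $x$ from $a$ and $y$ from $b$.
\item {[Short loci]} If $\theta<C_0m$, the score is minus the group average of
\[
A=\sum_i\sqrt{n_i^an_i^b},
\]
where $n_i^a$ is the number of alleles from $a$ with haplotype $i$.
\item {[Clustering]} Let $d_{ab}$ be the median score over the groups. Return the single linkage tree of $d$.
\end{itemize}

\paragraph{Main result.}

\begin{theorem}[Loci, Alleles and Sequence Length]\label{thm:main}
There is an absolute constant $c>0$ such that the following hold for all $n\ge3$, $M\ge1$, $0<\mu\le h\le1$, $0<\theta\le\infty$ and $0<\eps\le1/100$.
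\begin{enumerate}
\item[(a)] We have $k^*\lesssim\lceil1/I\rceil\ln(n/\eps)$. This is achieved in polynomial time by the method above, or by GLASS if $\theta=\infty$.
\item[(b)] Assume $\mu\log_2n\le h/8$ and $\mu^2\ell^2(J+1/h)\le c$. If $n=3$, or $\theta\ge1/h$, or $M\ge1/h$, then
\[
k^*\gtrsim\frac{\ln(n/\eps)}{I}.
\]
In the remaining case, this holds with $I\ln(2+1/(Mh))$ in place of $I$.
\end{enumerate}
\end{theorem}

Every tree in our class has $h\ge\mu(\log_2n-1)$, so the first assumption in (b) is within a constant factor of requiring a nonempty class. The second holds whenever $\mu\ell^2\le c/2$.

\section{Sufficient Conditions}\label{sec:suff}

We use a form of the combinatorial condition of~\cite{MR10} that applies to any dissimilarity. Two populations \emph{meet} at their most recent common ancestor in $S$.
\begin{quote}
$(\star)$ For each internal branch $e$ there is a number $q_e$ such that $d_{ab}\le q_e$ for some pair meeting at the bottom of $e$, and $d_{ab}>q_e$ for every pair meeting at the top of $e$.
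\end{quote}

\begin{proposition}[Sufficient Condition]\label{prop:suff}
Under $(\star)$, single linkage returns the topology of $S$.
\end{proposition}
\begin{proof}
If the internal branch $e'$ lies directly above $e$, then some pair has $q_e<d_{ab}\le q_{e'}$. So the thresholds increase towards the root. By induction, the clade below $e$ is connected in the graph of pairs with $d_{ab}\le q_e$. No edge of this graph leaves the clade. Thus each clade is a connected component at some threshold, and single linkage forms all such components.
\end{proof}

\section{Exact Coalescence Times}\label{sec:exact}

In this section the population sizes and $h$ are arbitrary. GLASS takes $d_{ab}$ to be the smallest coalescence time, in generations, between an allele of $a$ and an allele of $b$ at any locus.

\begin{proposition}[Rate: Exact Times]\label{prop:glass}
The probability that GLASS errs is at most $(n-2)\exp(-k\mu\max\{1,\ell^2\})$.
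\end{proposition}
\begin{proof}
Let $q_e$ be the time of the top of $e$, and fix $a,b$ meeting at its bottom. Start a clock in coalescent units at the bottom of $e$. At one locus, the probability that no lineage from $a$ coalesces with a lineage from $b$ by time $\mu$ is
\[
w=\E\exp\Big(-\int_0^\mu X_tX'_t\,dt\Big).
\]
Here $X,X'$ are independent Kingman lineage counts, started from $M$ at times $-h_a,-h_b$, with $h_a,h_b\le h-\mu$. Clearly $w\le e^{-\mu}$. By Proposition~\ref{prop:suff} and a union bound, it remains to show $w\le e^{-\mu\ell^2}$.

Let $G(t,j)=j/(1+jt)$, so that $\partial_tG=-G^2$. We have $G(t,j)-G(t,j-1)=[(1+jt)(1+(j-1)t)]^{-1}\le1$. Since $e^z-1\le2z$ on $[0,1]$, for $0\le\lambda\le1$,
\begin{equation}\label{eq:super}
\binom j2\Big(e^{\lambda(G(t,j)-G(t,j-1))}-1\Big)\le\lambda G(t,j)G(t,j-1)\le\lambda G(t,j)^2 .
\end{equation}
Write $u=\mu-t$, $G_t=G(u,X_t)$ and $G'_t=G(u,X'_t)$. By (\ref{eq:super}), $e^{-\lambda G_t}$ is a supermartingale on $[-h_a,0]$. Hence
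\begin{equation}\label{eq:laplace}
\E e^{-\lambda G_0}\le e^{-\lambda G(\mu+h_a,M)}\le e^{-\lambda\ell},\qquad 0\le\lambda\le1,
\end{equation}
and likewise for $G'_0$.

Next consider $\exp(-\int_0^tXX'-uG_tG'_t)$ on $[0,\mu]$. Between jumps its logarithmic derivative is
\[
-X_tX'_t+G_tG'_t-uG_tG'_t(G_t+G'_t).
\]
By (\ref{eq:super}) with $\lambda=uG'_t\le1$ and with $\lambda=uG_t\le1$, the jumps add at most $uG_tG'_t(G_t+G'_t)$ to its relative drift. Since $G_tG'_t\le X_tX'_t$, it is a supermartingale. Thus $w\le\E e^{-\mu G_0G'_0}$. Now apply (\ref{eq:laplace}) to $G_0$ with $\lambda=\mu G'_0\le1$, and then to $G'_0$ with $\lambda=\mu\ell\le1$.
\end{proof}

\section{Coalescent Estimates}\label{sec:tools}

\paragraph{Clusters.} In the next two lemmas, the sample has $N$ alleles in total, placed arbitrarily, and the pair coalescence rates are at most $1$. Cut the gene tree at time $\tau$. A \emph{cluster} $C$ is a tree of the resulting forest, with its labels, times and mutations. It includes the edge from its last node up to $\tau$. Let $|C|$ be its number of leaves, and let $C(x)$ be the cluster containing $x$. Let $O_x$ be the indicator that the line of $x$ has no mutation before $\tau$.

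\begin{lemma}[Small Clusters]\label{lem:small}
For distinct alleles $x,y$, integers $1\le p\le4$ and any interval $Q\subseteq[0,\tau]$,
\[
\E|C(x)|^p\lesssim(1+N\tau)^p,\qquad \E\big[|C(x)|^p;\,T_{xy}\in Q\big]\lesssim|Q|(1+N\tau)^p .
\]
Also $\E[1-O_x]\le\theta\tau$ and $\Cov(O_x,O_y)\le\theta\tau^2$.
\end{lemma}
\begin{proof}
Expand $|C(x)|^p$ as a sum over $p$-tuples of alleles. There are $O(N^j)$ tuples with exactly $j$ distinct alleles other than $x$ (respectively, other than $x,y$). By the density bound in (F1), applied to these alleles together with $x$ (respectively, $x,y$), each tuple contributes $O(\tau^j)$ (respectively, $O(|Q|\tau^j)$). Finally $\E O_x=e^{-\theta\tau}$, and the covariance equals $e^{-2\theta\tau}\E[e^{\theta(\tau-T_{xy})_+}-1]\le\theta\tau\,\prob[T_{xy}\le\tau]$.
\end{proof}

The next bound is in the spirit of the Efron--Stein inequality. When $N\tau\lesssim1$, it lets us treat clusters almost as if they were independent.

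\begin{lemma}[Cluster Variance]\label{lem:var}
Let $Z=\sum_Cg(C,\eta)$, where $\eta$ is the census on $[0,\tau]$. Suppose that $|g(C,\eta)|\le\bar g(C)$, and that $|g(C,\eta)-g(C,\eta')|\le\bar g(C)/N$ whenever $\eta,\eta'$ are censuses of forests containing $C$ with $\|\eta-\eta'\|_\infty\le1$. Then
\[
\Var Z\lesssim(1+N\tau)\,\E W,\qquad\text{where } W=\sum_C|C|\,\bar g(C)^2 .
\]
\end{lemma}
\begin{proof}
Given the genealogy, the terms of $Z$ are independent, so the mean conditional variance is at most $\E W$. Averaging $g$ and $\bar g$ over the mutations preserves the hypotheses and does not increase $\E W$. We may therefore assume that $Z$ depends only on the genealogy.

Reveal the genealogy backwards in time. Given the history up to $u$, let $x,y$ be lineages in the same population. Let $\E_u$ be conditional expectation with no merger at $u$, and $\E'_u$ conditional expectation when $x,y$ merge at $u$. The Doob martingale of $Z$ gives
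\begin{equation}\label{eq:doob}
\Var Z=\E\int_0^\tau\sum_{\{x,y\}}\omega_{xy}\,(\E'_uZ-\E_uZ)^2\,du,
\end{equation}
where $\omega_{xy}\le1$ is the coalescence rate.

We couple the two continuations. Generate the forest $\mathcal G$ without the merger. Obtain $\mathcal G'$ by cutting off the subtree below $y$ at time $u$, attaching it to $x$, and erasing the piece of line left without descendants. By (F1), $\mathcal G'$ has the correct law. The two censuses differ by at most $1$.

All clusters of $\mathcal G$ except $C(x)$ and $C(y)$ are clusters of $\mathcal G'$. The other clusters of $\mathcal G'$ are the one containing $x$, and possibly a second one, which the line of $y$ joins in $\mathcal G$. Given $\mathcal G'$, that line joins a specified cluster $C$ with probability at most $\tau|C|$. The common clusters change $Z$ by at most $N^{-1}\sum\bar g(C)$, whose square is at most $W(\mathcal G')/N$. Hence
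\[
(\E'_uZ-\E_uZ)^2\le5\,\E_u\big[\bar g(C(x))^2+\bar g(C(y))^2\big]+5\,\E'_u\big[\bar g(C(x))^2+(\tau+1/N)W\big].
\]
The first bracket contributes at most $N\tau\,\E W$ to (\ref{eq:doob}). By the compensation formula, the second contributes the expected sum of its values over the mergers that actually occur. A cluster $C$ contains $|C|-1$ mergers, and there are fewer than $N$ in all. This sum is therefore at most $(2+N\tau)W$.
\end{proof}

\paragraph{Moving a divergence.} We return to unit rates. Let $S_s$, $s_0\le s\le s_1$, be species trees that differ only in the time $s$ of the root. A branch below the root may have length zero when $s=s_0$. Let $U,V$ be the sets of lineages reaching the root from its two sides. For a bounded function $F$ of the gene tree and its mutations, define
\[
B_s[F]=\E_s\sum_{x\in U,\,y\in V}\E[F\mid\text{history before $s$; $x,y$ merge at $s$}],
\]
\[
\Delta_s[F]=B_s[F]-\E_s\big[|U||V|F\big].
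\]
Thus $B_s$ is a finite measure on gene trees with a \emph{marked} node at time $s$.

\begin{lemma}[Derivative]\label{lem:der}
We have $\E_{s_0}F-\E_{s_1}F=\int_{s_0}^{s_1}\Delta_s[F]\,ds$.
\end{lemma}
\begin{proof}
Under $S_{s_0}$, let $T$ be the first merger time between the two sides. For $u<T$, let $U_u,V_u$ be their sets of lineages. By (F1), the likelihood ratio of $S_s$ to $S_{s_0}$ is $\Lambda_s=1\{T>s\}\exp(\int_{s_0}^s|U_u||V_u|du)$. So
\[
1-\Lambda_{s_1}=\Lambda_{T-}1\{T\le s_1\}-\int_{s_0}^{s_1}|U_s||V_s|\Lambda_s\,ds .
\]
Multiply by $F$, take expectations, and use $\E_{s_0}[F\Lambda_{T-};T\in ds]=B_s[F]\,ds$.
\end{proof}

\section{Estimation From Sequences}\label{sec:upper}

We say that groups of size $k_0$ \emph{separate} if each internal branch $e$ has a threshold $q_e$ with the following property. Any given pair meeting at the bottom of $e$ has group score at most $q_e$ with probability at least $3/4$. Any given pair meeting at the top has score above $q_e$ with probability at least $3/4$.

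In that case, by Hoeffding's inequality, each of these at most $2n^2$ comparisons fails for the median with probability at most $\eps/(2n^2)$. So $(\star)$ holds with probability at least $1-\eps$. Theorem~\ref{thm:main}(a) thus follows from Proposition~\ref{prop:glass} and the two propositions below.

\paragraph{Long loci.} With Section~\ref{sec:general} in mind, we use only the following assumptions, for some $\kappa\in(0,1]$.
\begin{quote}
(A) Pair coalescence rates lie in $[\kappa,1]$. Mutations may carry independent marks, and $H_{xy}$ is determined by the mutations on the path from $x$ to $y$. Given the genealogy, $H_{xy}$ is Poisson, or binomial with a fixed number of trials, with mean $\lambda(T_{xy})$. The function $\lambda$ is increasing, $\lambda(0)=0$, and $\kappa\theta\le\lambda'\le2\theta$ on $[0,3]$.
\end{quote}
Our model satisfies (A) with $\kappa=1$ and $\lambda(u)=2\theta u$.

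\begin{proposition}[Rate: Long Loci]\label{prop:long}
Assume (A). There are $C_0,C_1$ such that, if $\theta\ge C_0m$, groups of some size $k_0=O(\lceil1/I\rceil)$ separate. All constants depend only on $\kappa$.
\end{proposition}
\begin{proof}
We have $m\sigma\le3/\sqrt{C_0}$. We choose $C_0$ last, so we may assume that $m\sigma\le1$ and that $\sigma$ is as small as needed.

Fix $e$. Put $\mu'=\mu/C_0$, and let $s$ be the time $\mu'/2$ above the bottom of $e$. Let $\omega(u)$ be the coalescence rate at time $u$ on the path from $e$ to the root and beyond. Define
\[
\Gamma_u(q)=\E[\phi_q(H_{xy})\mid T_{xy}=u],\qquad
\Phi_t(q)=\int_t^\infty\omega(u)e^{-\int_t^u\omega}\,\Gamma_u(q)\,du .
\]
For populations meeting at time $t$ on this path, $\E\phi_q(H_{xy})=\Phi_t(q)$. Both functions are continuous and nondecreasing in $q$, and nonincreasing in time. Also $-\partial_t\Phi_t=\omega(t)(\Gamma_t-\Phi_t)$ almost everywhere.

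Write $\tau_j=s+j\sigma$ for real $j$. Since $\theta\sigma\ge1$ and $\theta h\le(\theta\sigma)^2$, we have $\lambda(\tau_j)\le4j(\theta\sigma)^2$ for $1\le j\le2/\sigma$. In this range $\lambda(\tau_j)$ grows in $j$ at rate at least $\kappa\theta\sigma$. Bernstein's inequality therefore gives, for $4/\kappa\le\alpha\le2/\sigma$,
\begin{equation}\label{eq:tails}
\Gamma_{\tau_{\alpha/2}}(\lambda(\tau_\alpha))\ge1-e^{-c\alpha},\qquad
\Gamma_{\tau_j}(\lambda(\tau_\alpha))\le e^{-cj}\quad(2\alpha\le j\le2/\sigma).
\end{equation}

\emph{The threshold.} Fix a constant $\alpha\ge4/\kappa$ with $e^{-c\alpha}\le1/4$, and let $j^*=\lceil1/\sigma\rceil$. Summing (\ref{eq:tails}) over time intervals of length $\sigma$ gives
\[
\Phi_s(\lambda(\tau_\alpha))\le\sigma\Big(2\alpha+1+\sum_{j\ge0}e^{-cj}\Big)+e^{-cj^*}<C_1\sigma=\rho
\]
for a suitable $C_1$. With $\alpha'=\max\{\alpha,6C_1/\kappa\}$, the first part of (\ref{eq:tails}) gives
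\[
\Phi_s(\lambda(\tau_{\alpha'}))\ge\tfrac34\big(1-e^{-\kappa\alpha'\sigma/2}\big)>\rho .
\]
So there is $q=q_e\in[\lambda(\tau_\alpha),\lambda(\tau_{\alpha'})]$ with $\Phi_s(q)=\rho$. For $|t-s|\le\mu'/2$ we have $\Gamma_t(q)\ge3/4$ and $\Phi_t(q)\le\rho+\sigma\le1/4$, whence $-\partial_t\Phi_t(q)\ge\kappa/2$. Thus $\E\phi_q(H_{xy})$ is at least $\rho+\kappa\mu'/4$ for pairs meeting at the bottom of $e$. It is at most $\rho-\kappa\mu'/4$ for pairs meeting at the top.

\emph{The variance.} For either kind of pair, let $Z=\sum_{x,y}\phi_q(H_{xy})$, summed over the $m^2$ allele pairs at one locus. For $0\le j\le j^*$, let $Z_j$ be the part with $T_{xy}\in(\tau_{j-1},\tau_j]$. Then $Z_j=\sum_Cg(C)$ over the clusters at time $\tau_j$ of these $N=2m$ alleles, with $0\le g(C)\le|C|^2$. Given the genealogy, each term of $Z_j$ has mean $O(e^{-cj})$, by (\ref{eq:tails}) with $\alpha'$. Since $N\tau_j\le2+2j$, Lemmas~\ref{lem:var} and~\ref{lem:small} give
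\[
\Var Z_j\lesssim(1+j)e^{-cj}\sum_{x,y}\E\big[|C(x)|^3;\,T_{xy}\in(\tau_{j-1},\tau_j]\big]\lesssim(1+j)^4e^{-cj}m^2\sigma .
\]
The part with $T_{xy}>\tau_{j^*}$ has second moment at most $m^4e^{-c/\sigma}\lesssim m^2\sigma$, because $m\le1/\sigma$. Adding standard deviations yields $\Var Z\lesssim m^2\sigma$.

The score is at most $q$ exactly when the group average of $Z/m^2$ is at least $\rho$. By Chebyshev's inequality, a large multiple of $\lceil\sigma/(m\mu)^2\rceil$ loci per group suffices. Finally, $\theta\ge C_0m$ implies $\Psi(\ell)\lesssim\theta$, so $\sigma\lesssim1/J$.
\end{proof}

\paragraph{Short loci.} We return to the model of Section~\ref{sec:setup}, where $C_0$ is an absolute constant.

\begin{proposition}[Rate: Short Loci]\label{prop:short}
If $\theta<C_0m$, groups of some size $k_0=O(\lceil1/I\rceil)$ separate.
\end{proposition}
\begin{proof}
Let $\bar A(s)$ be the mean of $A$ for populations $a,b$ meeting at time $s\le h$. We show that
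\begin{equation}\label{eq:snr}
-\bar A'(s)\gtrsim m\Psi(m),\qquad\Var A\lesssim\Psi(m).
\end{equation}
Take $q_e$ halfway between the mean scores at the two ends of $e$. By Chebyshev's inequality, a large multiple of $\lceil1/(\mu^2m^2\Psi(m))\rceil$ loci per group then suffices, and $\Psi(m)\gtrsim J$.

Note that $ms\le1$ and $\theta s\le C_0$. Cut the gene tree at $s$, and let $p=(p_i)$ be the type frequencies at that time. A haplotype found in both $a$ and $b$ is inherited from time $s$ without mutation. So we let $i$ range over these ancestral types only.

\emph{The mean.} For $x\in U$, let $Y_x$ be its type and $w_x$ its number of unmutated sampled descendants. Then $n_i^a=\sum_{x\in U}w_x1\{Y_x=i\}$, and similarly for $b$ and $V$. Merging $x\in U$ with $y\in V$ turns the independent indicators of $Y_x=i$ and $Y_y=i$ into equal ones. Lemma~\ref{lem:der} therefore gives
\[
-\bar A'(s)=\E\sum_ip_i(1-p_i)\gamma(p_i)^2,\qquad
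\gamma(z)=\E\sum_{x\in U}\Big(\sqrt{R_x+w_x}-\sqrt{R_x}\Big),
\]
where $R_x$ is a sum that includes each $w_{x'}$, $x'\in U\setminus\{x\}$, independently with probability $z$. By Jensen's inequality, the term of $x$ has conditional mean at least $w_x/(2\sqrt{mz+w_x})$. Rewrite the sum over the alleles $j$ of $a$. Since $O_j$ is independent of the genealogy and $\E|C(j)|\le1+ms\le2$,
\[
\gamma(z)\ge\sum_j\E\frac{O_j}{2\sqrt{mz+|C(j)|}}\ge\frac{me^{-\theta s}}{2\sqrt{mz+2}} .
\]
By (F2), integrating only over $z\le1/(2+2\theta)$,
\[
-\bar A'(s)\gtrsim m^2\theta\int_0^1\frac{(1-z)^{2\theta}}{mz+2}\,dz\gtrsim m\theta\ln\Big(1+\frac m{4+4\theta}\Big)\gtrsim m\Psi(m).
\]
The last step uses $\theta<C_0m$.

\emph{Reduction of the variance.} Put $D_i=(\sqrt{n_i^a}-\sqrt{n_i^b})^2$ and $D=\sum_iD_i$. Then $2A=\sum_in_i^a+\sum_in_i^b-D$. By Lemma~\ref{lem:small}, $\sum_in_i^a=\sum_jO_j$ has variance at most $m\theta s+m^2\theta s^2\le2\theta$, and likewise for $b$. It remains to bound $\Var D$.

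\emph{One haplotype.} Fix $i$ and condition on $p$. Put $z=p_ie^{-\theta s}$, $\beta=mz(1-z)$ and $v_i=\min\{1,\beta\}$. Given the genealogy before $s$, the variable $n_i^a-mz$ is a sum of independent centered terms, one per cluster. The term of $C$ is bounded by $|C|$ and has variance at most $|C|^2z(1-z)$. By Lemma~\ref{lem:small}, the second and fourth moments of $n_i^a-mz$ are $O(\beta)$ and $O(\beta+\beta^2)$.

Let $\xi=\sqrt{n_i^a}-\sqrt{mz}$. If $mz\ge1/2$, use $\xi^2\le(n_i^a-mz)^2/(mz)$ and $1-z\le2v_i$. If $mz<1/2$, use $\xi^2\le|n_i^a-mz|\le n_i^a+mz$ and $mz\le2v_i$. In both cases $\xi^2$ and $\xi^4$ have means $O(v_i)$. Hence
\begin{equation}\label{eq:Di}
\E[D_i\mid p]+\E[D_i^2\mid p]\lesssim v_i .
\end{equation}
Now $v_i\le\min\{1,mp_i(1-p_i)\}+\theta p_i$. The minimum is at most a constant times the probability that $m+1$ draws from $p$ contain both type $i$ and another type. Summed over $i$, these probabilities are at most twice the mean number of types beyond the first. So (F2) gives
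\begin{equation}\label{eq:vi}
\E\sum_iv_i\lesssim\Psi(m).
\end{equation}

\emph{Variance given $p$.} We claim that, given $p$, increasing functions of $n_i^a$ and of $n_j^a$ have nonpositive covariance when $i\ne j$. Realize the sample from $a$ as a Moran model on $m$ individuals, run forwards for time $s$ from independent types with law $p$. Each individual copies each other one at rate $1/2$ and mutates at rate $\theta$. Each count is a birth-and-death chain, so its semigroup preserves increasing functions. Two counts jump together only in opposite directions. Hence the Doob martingales of the two functions have nonpositive covariation. Their initial values are increasing functions of distinct multinomial counts, and these have nonpositive covariance~\cite{JP83}. This proves the claim.

Given also the sample from $b$, split $D_i$ into $(\sqrt{n_i^a}-\sqrt{n_i^b})_+^2$ and $(\sqrt{n_i^b}-\sqrt{n_i^a})_+^2$. The first part increases in $n_i^a$ and the second decreases. By the claim, the conditional variance of $D$ is at most twice the conditional mean of $\sum_iD_i^2$. The same holds with $a$ and $b$ exchanged. The Efron--Stein inequality for the two independent samples and (\ref{eq:Di}) give $\Var(D\mid p)\lesssim\sum_iv_i$.

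\emph{Variance over $p$.} We have $\E[D\mid p]=\sum_i\psi(p_i)$ for a function $\psi$ with $0\le\psi(p_i)\lesssim v_i\le1$. At most three atoms exceed $1/4$, so their contribution has second moment $O(\E\sum_iv_i)$. On $[0,1/4]^2$, the two-point density in (F2) exceeds the product of the one-point densities by
\[
\frac{\vartheta^2}{xy}\Big[(1-x-y)^{\vartheta-1}-(1-x-y+xy)^{\vartheta-1}\Big].
\]
This is nonpositive if $\vartheta\ge1$, and at most $4\vartheta^2$ otherwise. So the small atoms contribute variance $O(\E\sum_iv_i+\theta)$. Together with (\ref{eq:vi}), this proves (\ref{eq:snr}).
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section we prove Theorem~\ref{thm:main}(b). The measure $B_s$ is singular with respect to the law of the gene tree, since it has a node exactly at time $s$. We replace it by a measure that produces the same sequences and has a density of small variance.

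\paragraph{Raising a cluster.} The \emph{record at $\tau$} consists of the partition of the sample into clusters at $\tau$ and, for each subset of the sample, the number of mutations before $\tau$ carried by exactly that subset.

\begin{lemma}[Raising]\label{lem:raise}
Consider $S_s$ with $s\ge0$ and $N$ alleles. Let $\tau>s$ and $\sigma>0$ satisfy
\[
\sigma\le\min\{1/N,(\tau-s)/2\},\qquad\theta\sigma^2\le\min\{s+\sigma,\tau-s\}.
\]
There is a random variable $Z$ with
\[
\Var Z\lesssim(1+N\tau)^5N^2/\sigma
\]
such that $B_s[F]=\E_s[FZ]$ for every bounded function $F$ of the record at $\tau$ and of the process after $\tau$. If $B_s$ is restricted to the event that the line above the marked node has a mutation before $\tau$, the same holds with the variance bound multiplied by $\min\{1,\theta\tau\}$.
\end{lemma}
\begin{proof}
Take a tree from $B_s$, and let $C$ be the cluster of the marked node. Draw $r$ uniformly from $(0,\sigma/|C|]$. Let $\chi$ be the piecewise linear map on $[0,\tau]$ with $\chi(0)=0$, $\chi(s+r)=s$ and $\chi(\tau)=\tau$. Move the marked node to $s+r$, and every other internal node of $C$ from its time $u$ to $\chi^{-1}(u)$. Keep the number of mutations on each edge. Nodes only get older, so the tree remains compatible. The value of $F$ is unchanged.

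\emph{The density.} We compute the density $Z$ of the resulting measure with respect to the law under $S_s$. Let $v$ be a node of a cluster $C$, at time $t_v$, and put $r=t_v-s$. Call $v$ \emph{admissible} if $0<r\le\sigma/|C|$ and applying $\chi$ to the node times of $C$ gives a compatible tree in which $v$ joins a lineage of $U$ to a lineage of $V$. This depends only on $C$ and $v$. By a change of variables,
\[
Z=\sum_Cg(C,\eta),\qquad g(C,\eta)=\frac{|C|}{\sigma}\sum_{v\in C\text{ admissible}}R_1R_2R_3 .
\]
Here $R_1$ is the Jacobian. The factors $R_2$ and $R_3$ are the ratios, lowered tree over actual tree, of the coalescent densities and of the probabilities of the mutation counts.

First, $R_1=\prod_{v'\ne v}\chi'(t_{v'})$, over the internal nodes of $C$. Since $\chi'\le1+2r/(\tau-s)\le1+1/|C|$, we have $R_1\le e$.

Second, lowering $C$ decreases $\eta_P(u)$ by an amount $\delta_P(u)\ge0$ that depends only on $C$ and $v$. Each node moves by at most $r$, so $\int\sum_P\delta_P\le|C|r\le\sigma$. By (F1),
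\[
\ln R_2=\int\sum_P\delta_P\Big(\eta_P-\frac{\delta_P+1}2\Big)du .
\]
Thus $R_2\le e^{N\sigma}\le e$. Changing the census by at most $1$ changes $R_2$ by at most $e\sigma\le e/N$.

Third, let the edge $f$ of $C$ have length $z_f$, lowered length $z'_f$, and $j_f$ mutations. Then $R_3=\prod_fe^{\theta(z_f-z'_f)}(z'_f/z_f)^{j_f}$. Given the genealogy, the Poisson generating function and the Cauchy--Schwarz inequality give
\begin{align*}
\ln\E R_3^2=\theta\sum_f\frac{(z_f-z'_f)^2}{z_f}
&\le\theta|C|\int_0^\tau(1-\chi')^2\\
&=\theta|C|\Big(\frac{r^2}{s+r}+\frac{r^2}{\tau-s-r}\Big)\le3 .
\end{align*}

\emph{The variance.} Lemma~\ref{lem:var} applies with $\bar g(C)=e^2|C|\sigma^{-1}\sum_vR_3$, summed over admissible $v$. Each such $v$ is the common ancestor of some $x,y\in C$ with $T_{xy}\in[s,s+\sigma]$. By Cauchy--Schwarz and Lemma~\ref{lem:small},
\[
\E W\lesssim\sigma^{-2}\sum_{x\ne y}\E\big[|C(x)|^4;\,T_{xy}\in[s,s+\sigma]\big]\lesssim(1+N\tau)^4N^2/\sigma .
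\]

In the restricted case, $R_3$ is multiplied by the indicator of a mutation above $v$ in $C$. Weighting by $R_3^2$ makes the counts independent Poisson variables with means $\theta(z'_f)^2/z_f\le2\theta z'_f$. So $\E R_3^2$ is multiplied by at most $\min\{1,2\theta\tau\}$.
\end{proof}

\paragraph{Old haplotypes.} For short loci the record reveals too much. We then raise the cluster only if the merged lineage has a recent mutation, and treat the other case through type frequencies.

\begin{lemma}[Short Loci]\label{lem:old}
Let $s=0$, so that the sample $U\cup V$ of size $N$ lies in one population. Let $0<\tau\le1/N$. There is $Z$ with $\Var Z\lesssim N^2\Psi(1/\tau)$ such that $B_0[F]=\E_0[FZ]$ for every bounded function $F$ of the data. For any fixed $t\ge\tau$, we may also let $F$ be a function of the counts of mutations before $t$ on each subset, the types at $t$ of the ancestors of the alleles, and the type distribution at $t$.
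\end{lemma}
\begin{proof}
Call a type \emph{old} if it has no mutation before $\tau$. Split $B_0$ according to whether the merged lineage has an old type. For the part where it does not, apply the restricted form of Lemma~\ref{lem:raise} with $\sigma=\min\{\tau/2,1/\theta\}$. The variance is $O(N^2\min\{1,\theta\tau\}/\sigma)=O(N^2\theta)$.

Given the type frequencies $p$ at time $0$, and those at $t$, the types $Y_x$ of the alleles are independent with law $p$. Merging $x$ and $y$ replaces $Y_y$ by $Y_x$. So the old part of $B_0$ is represented by
\[
Z'=\sum_{x\in U,\,y\in V}\ \sum_{i\text{ old}}\frac{1\{Y_x=Y_y=i\}}{p_i}.
\]
Let $K$ be the number of old types and $\pi$ their total frequency. Given $p$, the term of $(x,y)$ has mean $\pi$ and second moment $K$. Given also $Y_x$, its mean is $O_x$. Thus terms sharing one allele have conditional covariance $\pi(1-\pi)$, and
\[
\Var Z'\le N^4\Var\,\pi+N^3\E[1-\pi]+N^2\E[K-\pi^2].
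\]
By Lemma~\ref{lem:small}, $\Var\,\pi=\Cov(O_x,O_y)\le\theta\tau^2$ and $\E[1-\pi]\le\theta\tau$. Moreover, $K$ is at most the number of types among the $X_\tau$ ancestors at time $\tau$ of an infinite sample. By (F2), (F3) and concavity, $\E K-1\lesssim\Psi(\E X_\tau)\lesssim\Psi(1/\tau)$. Since $N\tau\le1$ and $\theta\lesssim\Psi(1/\tau)$, the lemma follows.
\end{proof}

\paragraph{Three populations.} Suppose $\mu\le h/8$. Consider two trees on three populations, with different cherries, each with divergence times $h/4$ and $h/4+\mu$. We compare them by the squared Hellinger distance $\Hel^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ at one locus.

Let $\nu$ be the type distribution at time $h/2$. Its law is the same for both trees. The \emph{typed record} gives the counts of mutations before $h/2$ on each subset, and the type at $h/2$ of the ancestor of each allele. When $\theta=\infty$, the word record means the entire forest.

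\begin{proposition}[Information in One Locus]\label{prop:hel}
The following bounds hold, the last two for $\theta<\infty$.
\begin{enumerate}
\item[(i)] For the record at $h/2$, $\Hel^2\lesssim\mu^2\ell^2\min\{1/\mu,\ 1/h+\sqrt{\theta/h}\}$.
\item[(ii)] For the data, $\Hel^2\lesssim\mu^2\ell^2\Psi(\ell)$.
\item[(iii)] For the typed record given $\nu$, $\E\,\Hel^2\lesssim\mu^2\ell^2\Psi(\ell)\ln(2+1/(Mh))$.
\end{enumerate}
\end{proposition}
\begin{proof}
By the triangle inequality, it suffices to compare each tree with the star tree of height $h/4$. So let the root time $s$ range over $[h/4,h/4+\mu]$.

Suppose that $\Delta_s[F]=\E_s[FZ_s]$ for all bounded functions $F$ of a countable observation. By Lemma~\ref{lem:der} and Cauchy--Schwarz, the probability $P_s(o)$ of an outcome $o$ satisfies $(\partial_sP_s(o))^2\le P_s(o)\,\E_s[Z_s^2;o]$ almost everywhere. Integrating $\partial_s\sqrt{P_s(o)}$ and summing over $o$ gives
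\begin{equation}\label{eq:fisher}
\Hel^2\le\frac{\mu^2}4\sup_s\E_sZ_s^2 .
\end{equation}
If $F$ may also depend on $\nu$, the same argument given $\nu$ bounds $\E\,\Hel^2$.

We construct $Z_s$ after conditioning on the history up to a time in $[h/8,s]$. We restart the clock there and treat the $N$ lineages present as the sample. Since $\Delta_s[1]=0$ also conditionally, it is enough to bound the conditional variance of $Z_s$. By (F3) and $N\le3M$,
\begin{equation}\label{eq:N}
\E N^p\lesssim\ell^p\qquad(1\le p\le8).
\end{equation}

(i) Lemma~\ref{lem:der} bounds the total variation distance between entire gene trees by $\mu\sup_s\E_s|U||V|\lesssim\mu\ell^2$. This gives the first term of the minimum. For the second, restart at $h/8$. In the new clock $s\in[h/8,h/4]$, and we cut at $\tau=3h/8$. Take $Z$ from Lemma~\ref{lem:raise} with
\[
\sigma=\min\big\{1/N,\ h/16,\ \sqrt{h/(8\theta)}\big\},
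\]
and put $Z_s=Z-|U||V|$. The counts $|U|,|V|\le N$ are independent. By Lemma~\ref{lem:var} with $g=1$, each has variance $O((1+Nh)N)$. So $\Var(|U||V|)\lesssim(1+Nh)N^3$, and
\[
\Var Z_s\lesssim(1+Nh)^5N^2\big(N+1/h+\sqrt{\theta/h}\big).
\]
Now use (\ref{eq:N}), $\ell h\le1$ and (\ref{eq:fisher}).

(ii) Restart at $s$, so that $|U||V|$ is constant. Apply Lemma~\ref{lem:old} with $\tau=1/N$. By (\ref{eq:psi}) and (\ref{eq:N}), $\E[N^2\Psi(N)]\lesssim\ell^2\Psi(\ell)$.

(iii) Argue as in (ii) with $\tau=\min\{1/N,h/8\}$, so that the cut comes no later than the original time $h/2$. By (\ref{eq:psi}) and (\ref{eq:N}),
\[
\E[N^2\Psi(N+8/h)]\lesssim\ell^2\Psi(\ell)\ln(2+1/(h\ell)).
\]
Finally $1/(h\ell)=1+1/(Mh)$.
\end{proof}

\paragraph{Many populations.}
\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
If $\theta h\ge1$, then $\Psi(\ell)\gtrsim\theta\ge\sqrt{\theta/h}\ge1/h$, so the bound in Proposition~\ref{prop:hel}(i) is $O(I)$. If $\theta h<1$, that bound is $O(\mu^2\ell^2/h)$. In this second case $J\asymp\Psi(\ell)$, because
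\[
\Psi(\ell)\le\theta\ln\big(2+1/(\theta h)\big)\lesssim\sqrt{\theta/h}\le1/h\le1/\mu .
\]
In both cases our assumption makes $\Hel^2\le1$ in (i), once $c$ is small.

Form $n'=\lfloor n/3\rfloor$ disjoint triples of populations. Give each one of the two trees above, uniformly and independently. Join the triples and the leftover populations by a fixed balanced tree, with nodes at times $h/2+j\mu$ for $1\le j\le\lceil\log_2n\rceil$. Since $\mu\log_2n\le h/8$, the resulting tree lies in our class. We give the estimator the following at each locus.
\begin{itemize}
\item If $\theta h\ge1$, it gets the record of each triple at $h/2$. Set $I'=I$.
\item If $\theta h<1$ and $n=3$, it gets the data. Set $I'=I$.
\item Otherwise, it gets the type distributions of all populations at time $h/2$ and the typed record of each triple. Set $I'=I\ln(2+1/(Mh))$.
\end{itemize}
In each case the data can be simulated from this information without knowing the tree. Condition on the type distributions, if they were given. The observations are then independent across loci $i$ and triples $j$. Let $\Hel_{ij}^2$ be the corresponding distances. Proposition~\ref{prop:hel} gives $\E\,\Hel_{ij}^2\le C_2I'$ for an absolute constant $C_2$. Also $\Hel_{ij}^2\le1$ always, because each observation can be simulated from the record and the type distributions, which are independent of it.

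The Bayes error between two equally likely laws is at least $\frac14(1-\Hel^2/2)^2$, and $1-\Hel^2/2$ is multiplicative over independent observations. So the Bayes error for triple $j$ is at least $\frac14\exp(-2\sum_i\Hel_{ij}^2)$. By independence and convexity, the conditional probability of getting all triples right is at most
\[
\exp\Big(-\frac{n'}4\exp\Big(-\frac2{n'}\sum_{i,j}\Hel_{ij}^2\Big)\Big).
\]
By Markov's inequality, $\sum_{i,j}\Hel_{ij}^2\le2C_2kn'I'$ with probability at least $1/2$. A method with error at most $\eps$ must therefore satisfy
\[
2\eps\ge1-\exp\Big(-\frac{n'}4e^{-4C_2kI'}\Big).
\]
Since $\eps\le1/100$ and $n'\ge n/5$, this forces $4C_2kI'\ge\ln(n/(60\eps))\ge\frac14\ln(n/\eps)$. When $Mh\ge1$ we have $I'\lesssim I$, which completes the proof.
\end{proof}

\paragraph{Alleles v.\ loci.} The saturation found in~\cite{MR10} thus sets in at $M\asymp1/h$, whatever the locus length. Beyond that point, further alleles gain at most a constant factor. Below it, and while $I\le1$, the bound on $k$ in Theorem~\ref{thm:main}(a) falls at least as fast as $M^{-2}$, up to constants. Hence even the bound on $kM$, the total number of sequences per population, falls like $1/M$.

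\section{Generalization}\label{sec:general}

The results of~\cite{DNR15,MR17,DMNR17} concern the Jukes--Cantor model. For long loci, our bounds extend to that model and to unequal population sizes. Let each locus have $L\ge\theta$ sites, each substituting at rate $\theta/L$. Let the pair coalescence rates be unknown numbers in $[\kappa,1]$, one per branch. We measure $\mu$, $h\le1$ and $\theta$ on the common time scale.

\begin{proposition}[Finite Sites and Unequal Sizes]
In this model, Theorem~\ref{thm:main}(b) holds as stated. Theorem~\ref{thm:main}(a) holds when $\theta\ge C_0m$, with constants depending only on $\kappa$.
\end{proposition}
\begin{proof}
Identify the four nucleotides with $\mathbb Z_2^2$. Give each mutation a uniform site and a uniform nonzero group element, and add these elements to a uniform root sequence. This produces Jukes--Cantor sequences. The order of the mutations is irrelevant, so the sequences can be simulated from the infinite-sites data. Since equal population sizes are a special case, (b) follows.

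For (a), $H_{xy}$ is binomial given the genealogy, with $\lambda(u)=\frac{3L}4(1-e^{-8\theta u/(3L)})$. On $[0,3]$ we have $2e^{-8}\theta\le\lambda'\le2\theta$. So (A) holds with $\min\{\kappa,2e^{-8}\}$ in place of $\kappa$, and Proposition~\ref{prop:long} applies.
\end{proof}

We have not closed the logarithmic gap when $n>3$ and both $\theta$ and $M$ are below $1/h$. Our upper bound for short loci uses infinite sites and equal population sizes, and all our upper bounds from sequences use a molecular clock. We do not know whether the same rates hold without these assumptions.

\end{document}
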